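# Lower Bounds for Submodular Dispatching: Two-Dispatch Heuristics and Valid Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the submodular dispatching problem (SMD), one vehicle serves orders with release times in batches, with the goal of minimizing the makespan. Erazo and Toriello proposed a two-dispatch heuristic with a stated guarantee of $3/2$, and valid inequalities that strengthen the underlying linear relaxation. We study the limits of both. When dispatch times are given by a value oracle, we show that any two-dispatch heuristic with a ratio below $(3e-1)/(2e-1)\approx1.6127$ needs exponentially many queries. The stated guarantee is therefore incorrect, and no efficient two-dispatch heuristic restores it. Our constant is attained on instances whose relaxation has an optimal solution made of interval batches, while $5/3$ is attainable in general. We also prove that the valid inequalities leave the worst-case integrality gap exactly unchanged, and that approximating the strengthened bound within a factor below $(1+\sqrt3)/2$ takes exponentially many queries.

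## 1 Introduction

Same-day delivery and warehouse systems must decide when to stop accumulating orders and send out a batch. Waiting produces more efficient batches but leaves less time to serve them. Erazo and Toriello (2022), henceforth ET, introduced the submodular dispatching problem (SMD) to study this trade-off.

Plans with two dispatches are easy to operate, and every instance has one within a factor $3/2$ of optimal. ET show that this factor cannot be lowered, and their Theorem 11 states that it can be reached in polynomial time by rounding a linear relaxation. They also give valid inequalities that remove most of the relaxation's gap in their experiments. We ask how good a two-dispatch plan can be found efficiently, and how much the inequalities help in the worst case. Throughout,

$$\rho:=\frac{3e-1}{2e-1}\approx1.6127 .$$

Our contributions are the following.

1. In the value oracle model, no two-dispatch heuristic with subexponentially many queries has a ratio below $\rho$, even with randomization. This raises ET's lower bound of $3/2$ for efficient heuristics and refutes their Theorem 11.

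2. The ratio $\rho$ is optimal for efficient two-dispatch heuristics on instances whose relaxation has an optimal solution made of interval batches. On arbitrary instances, the optimal ratio lies between $\rho$ and $5/3$.

3. The strengthened relaxation has exactly the same worst-case integrality gap as the original one. This also holds within the class of weighted coverage functions.

4. Approximating the strengthened bound within any factor below $(1+\sqrt3)/2\approx1.366$ takes exponentially many value queries.

Section 2 reviews related work, and Section 3 gives notation and preliminary results. Section 4 treats two-dispatch heuristics, Section 5 treats the valid inequalities, and Section 6 concludes. Two longer proofs appear in the appendix.

## 2 Literature Review

### 2.1 Dispatching and Batch Scheduling

The closest work is ET. Their Proposition 6 bounds the ratio of $d$-dispatch heuristics below by $1+1/d$, and their Proposition 12 gives instances with integrality gap approaching $4/3$. After introducing the valid inequalities in Theorem 13, they note that pricing ceases to be submodular and study the strengthened bound computationally. The abstract of the journal version (Erazo and Toriello, 2025) also announces a two-dispatch $3/2$ guarantee. Our references to statements and proofs are to the 2022 preprint.

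Erazo and Toriello (2023) extend the model to several vehicles. Particular dispatch functions can be much easier than the oracle model suggests: Yuan et al. (2004, 2006) give approximation schemes for parallel batching with job families and for family setup times.

### 2.2 Submodular Optimization

Hiding a random partition inside a submodular function is a standard route to oracle lower bounds (Svitkina and Fleischer, 2011). Vondrák (2013) developed it into the symmetry gap method, which has been applied to partitioning (Ene et al., 2013) and facility location (Elmachtoub et al., 2026). Proposition 2 is a self-contained version of this idea.

Our general upper bound uses threshold rounding of the Lovász extension (Lovász, 1983; Chekuri and Ene, 2011). Theorem 9 uses a set system that is easy to split fractionally and hard to split integrally. Mirzakhani and Vondrák (2015) obtain gaps of this kind from Sperner colorings, whereas our argument uses concentration of measure.

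## 3 Model Formulation and Preliminaries

An instance $I$ has orders $N=\{1,\dots,n\}$, release times $0=r_1\le\dots\le r_n$, and a monotone submodular dispatch time function $f$ with $f(\emptyset)=0$. A *query* returns $f(S)$ for a chosen set $S$. A batch $S$ occupies the vehicle for $f(S)$ time units and cannot leave before $r(S):=\max_{i\in S}r_i$.

A *fractional partition* assigns weights $x_S\ge0$ to non-empty batches so that $\sum_{S\ni i}x_S=1$ for every $i$. Writing $a^+=\max\{a,0\}$, define

$$Z(x)=\max_{t\in\{r_1,\dots,r_n\}}\Big\{t+\sum_{S:\,r(S)\ge t}x_Sf(S)\Big\},\tag{1}$$

$$Z^+(x)=\max_{t\in\{r_1,\dots,r_n\}}\Big\{t+\sum_Sx_S\big(f(S)-(t-r(S))^+\big)^+\Big\}.\tag{2}$$

For an integral partition, $Z(x)$ is the makespan of dispatching its batches in release order, which is optimal (ET, Proposition 2). Let $z^*$ be the optimal makespan, and $z_d$ the best makespan with at most $d$ batches.

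Eliminating the departure time variables from ET's linear relaxation gives $z^{LP}=\min_xZ(x)$. Doing the same after adding the inequalities of their Theorem 13 gives $z^+=\min_xZ^+(x)$. We have $z^{LP}\le z^+\le z^*$, and the first relaxation can be solved in polynomial time (ET, Proposition 1).

Deleting an order from a batch cannot increase any coefficient in (1) or (2). Thus weights that cover every order at least once can be *trimmed* to a fractional partition without increasing $Z$ or $Z^+$. An integral cover can be trimmed to a partition with no more batches.

We call $x$ a *mixture* if it is a convex combination of integral partitions. A partition is *FIFO* if its batches are intervals of $N$. We call $I$ an *interval instance* if some minimizer of $Z$ is supported on intervals.

### 3.1 Preliminary Results

Good two-dispatch solutions always exist, so the obstacle in Section 4 is computational.

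**Proposition 1.** *Every instance satisfies $z_2\le\frac32z^*$.*

*Proof.* In an optimal schedule, merge the batches leaving by time $z^*/2$ into $D$, and the others into $R$. Then $r(D)\le z^*/2$. By subadditivity, $f(D)+f(R)\le z^*$ and $f(R)\le z^*/2$. The new makespan is at most $\max\{r(D)+f(D)+f(R),\,r_n+f(R)\}\le\frac32z^*$. ∎

The next result turns a mixture into an integral solution of a larger instance, and hides that solution from the oracle.

**Proposition 2.** *Fix an instance $I$, a mixture $x$, and $\varepsilon>0$. There is $c>0$ such that, for all large $L$, there exist an instance $I_0$ and a random instance $I_\chi$ with the following properties. Both have order set $N\times[L]$, where copies keep their original release times, and their functions $f_0,f_\chi$ satisfy:*

*(a) For every $\chi$, we have $z^*(I_\chi)\le Z(x)+\varepsilon$, and $f_\chi(X\times[L])\le f(X)$ for all $X\subseteq N$.*

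*(b) $z_2(I_0)\ge z_2(I)$ and $z^+(I_0)\ge z^+(I)-\varepsilon$.*

*(c) For every fixed set $S$, $\Pr[f_\chi(S)\ne f_0(S)]\le e^{-cL}$.*

The proof is in Appendix A. Each copy receives a random color corresponding to one partition in the mixture. A dispatcher who knows the colors can execute all the partitions, each at a fraction of its cost.

To apply (c), fix an algorithm's random choices and list its queries on $I_0$. This list does not depend on $\chi$. By a union bound, an algorithm with at most $e^{cL/2}$ queries behaves identically on $I_0$ and $I_\chi$, except with probability $e^{-cL/2}$.

## 4 Two-Dispatch Heuristics

### 4.1 Lower Bound

We first construct instances in which a mixture is much better than every two-dispatch solution. Each partition in the mixture serves some orders early, which shortens a later batch. A solution with only two dispatches cannot exploit this.

**Proposition 3.** *There are instances with a mixture $x$ of FIFO partitions such that $Z(x)=r_n$ and $z_2/Z(x)\ge\rho-o(1)$.*

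*Proof.* Fix integers $1\le h<M$. The orders, listed by index, are

$$o,\ a_M,\dots,a_1,\ b_1,\dots,b_M,\ o'.$$

Orders $a_k$ and $b_k$ have *height* $k$, while $o$ and $o'$ have height zero. Let $S_{>j}$ contain the orders of $S$ with height above $j$, and set

$$g(S)=\min_{0\le j\le M}\{j+|S_{>j}|\},\qquad f(S)=g(S)+(h+1)\mathbf 1[o\in S].$$

The function $g$ is the rank function of the transversal matroid in which an order of height $k$ can be matched to any of $1,\dots,k$. Hence $f$ is monotone and submodular.

Let $K\in\{1,\dots,M\}$ be random, with $\Pr[K\ge l]=\min\{1,h/(l-1)\}$ for $2\le l\le M$. Put

$$\tau=M-\mathbb EK,\qquad T=\tau+M+h+1.$$

Release $o$ and all $a_l$ at time zero, $b_l$ at time $\tau+l$, and $o'$ at time $T$.

*The mixture.* Let $x$ be the expectation of the FIFO partition

$$\{o,a_M,\dots,a_{K+1}\},\quad\{a_K,\dots,a_1,b_1,\dots,b_K\},\quad\{b_{K+1}\},\dots,\{b_M\},\quad\{o'\}.$$

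Its dispatch times are $h+1+M-K$, then $K$, then $M-K$ ones, and finally zero. At $t=0$, the expression in (1) is $h+1+2M-\mathbb EK=T$. At $t=T$ it is also $T$.

At $t=\tau+l$, the batches with $r(S)\ge t$ take total time $M$ if $K\ge l$, and $M-l+1$ otherwise. The expression is therefore

$$\tau+M+1+(l-1)\Pr[K\ge l]\le T.$$

Thus $Z(x)=T=r_n$.

*Two dispatches.* Partition the orders into $D$ and $R$, with $o'\in R$ and $D$ possibly empty. If $g(R)=M$, the makespan is at least $T+M$.

Suppose $g(R)<M$. Since $g(\{b_1,\dots,b_M\})=M$, there is a largest $k$ with $b_k\in D$. Write

$$g(R)=i+|R_{>i}|,\qquad g(D)=j+|D_{>j}|,\qquad H=\max\{i,j\}.$$

We have $i<k$, as otherwise $R$ contains $b_{i+1},\dots,b_M$ and $g(R)\ge M$. Each of the $2(M-H)$ orders above height $H$ belongs to $R_{>i}$ or $D_{>j}$. In addition, $R_{>i}$ contains every $b_l$ with $k<l\le H$. Consequently,

$$g(D)+g(R)\ge H+2(M-H)+(H-k)^+\ge2M-k.$$

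Neither batch can leave before $\tau+k$, so the makespan is at least

$$\tau+k+(h+1)+2M-k=T+M.$$

We conclude that $z_2/Z(x)\ge1+M/T$. For $h=\lceil M/e\rceil$,

$$\mathbb EK=1+\sum_{i=1}^{M-1}\min\{1,h/i\}=(2/e+o(1))M.$$

Then $T=(2-1/e+o(1))M$, and $1+M/T\to\rho$. ∎

For $M=3$ and $h=1$, the instance has eight orders, $z^{LP}=11/2$, and $z_2\ge17/2>\frac32z^{LP}$. This already contradicts the bound derived in ET's Appendix D.1. That argument passes from its inequality (5),

$$z^{LP}\ge f(D)+\frac{\xi_{h+1}}{f(D)}f(N\setminus D)\qquad\text{(in ET's notation)},$$

to $z^{LP}\ge f(D)+f(N\setminus D)$. The step is invalid because the fraction is less than one in the case considered there.

The next theorem shows that changing the algorithm cannot repair the guarantee.

**Theorem 4.** *For every $\alpha<\rho$, there is $c'>0$ such that the following holds for infinitely many $n$. Every randomized algorithm that makes at most $e^{c'n}$ queries and returns at most two batches has an $n$-order interval instance on which its makespan exceeds $\alpha z^*$ with probability at least $1-e^{-c'n}$.*

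*Proof.* Choose an instance from Proposition 3 and $\varepsilon>0$ with $T+M>\alpha(T+\varepsilon)$. Apply Proposition 2, indexing the copies of each order consecutively. Replacing every order by all its copies keeps the mixture FIFO. By (a), its value in $I_\chi$ is at most $T$, the last release time. It is therefore optimal for the relaxation, and every $I_\chi$ is an interval instance.

With two extra queries, we may assume the algorithm evaluates the batches it returns. Except with probability $e^{-cL/2}$, it returns the same batches, with the same dispatch times, on $I_0$ and $I_\chi$. By (b), its makespan is then at least $T+M$, whereas $z^*(I_\chi)\le T+\varepsilon$. Averaging yields a fixed $\chi$ with the same probability bound. Finally, the number of orders is a constant multiple of $L$. ∎

### 4.2 Approximation Guarantees

On interval instances, a simple heuristic matches Theorem 4.

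**Theorem 5.** *On an interval instance, the best FIFO solution with at most two dispatches has makespan at most $\rho z^{LP}$. It can be found with $O(n)$ queries.*

*Proof.* There are $n$ candidate solutions, which gives the query bound. Scale time so that $z^{LP}=1$. Represent an interval $[i,j]$ by an arc from $i-1$ to $j$. An optimal solution supported on intervals is then a unit flow from $0$ to $n$, so it is the expectation of a random FIFO partition.

Suppose every candidate has makespan above $1+\delta$, for some $\delta>\rho-1=1/(2-1/e)$. Let $F=f(N)$, and let $W$ be the total dispatch time of the random partition. We have $F\le W$ and $\mathbb EW\le1$. The single-batch candidate gives $F>\delta$. Hence $p:=F-\delta$ lies in $(0,\delta)$, and $b:=1+\delta-F<1$.

For $t\in[0,1]$, let $D_t$ be the union of the batches with $r(S)\le t$, and let $R_t=N\setminus D_t$. By (1) and subadditivity,

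$$\mathbb Ef(R_t)\le1-t.\tag{3}$$

Call $t$ *light* if $f(R_t)\le\delta$, and let $Y(t)$ be the probability of this event. The candidate $(D_t,R_t)$ has makespan at most $\max\{t+f(D_t)+f(R_t),\,1+f(R_t)\}$. Thus a light $t$ satisfies $t+f(D_t)+f(R_t)>1+\delta$, which implies

$$f(R_t)>b-t\qquad\text{and}\qquad W>F+b-t.\tag{4}$$

The first inequality and (3) give $1-t\ge\delta(1-Y(t))+(b-t)Y(t)$. For $t\in[1-\delta,b]$, substitute $u=t+F-1\in[p,\delta]$ to obtain $Y(t)\ge1-p/u$.

By the second inequality in (4), $W-F$ is at least the measure of the light times in $[0,b]$. Taking expectations,

$$1\ge F+\int_p^\delta\Big(1-\frac pu\Big)du=2\delta-p\ln\frac\delta p\ge\Big(2-\frac1e\Big)\delta>1,$$

a contradiction. ∎

A general fractional partition need not be a mixture. Threshold rounding still gives a guarantee within $0.054$ of the lower bound.

**Proposition 6.** *For every instance, a solution with at most two dispatches and makespan at most $\frac53z^{LP}$ can be found in polynomial time.*

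*Proof.* Let $x$ be optimal, with $z^{LP}=1$. By (1), we can write $x=x'+x''$ with $x',x''\ge0$, where $x'$ uses only batches with $r(S)\le1/2$, and each part has total weighted dispatch time at most $1/2$.

Set $y_i=\sum_{S\ni i}x'_S$. For $\theta$ uniform in $(0,1]$, let $D=\{i:y_i\ge\theta\}$, $A=f(D)$ and $B=f(N\setminus D)$. The Lovász extension of $f$ is convex and positively homogeneous, so $\mathbb EA\le1/2$ and $\mathbb EB\le1/2$. The makespan is at most $\max\{1/2+A+B,\,1+B\}$.

Suppose it always exceeds $5/3$. Let $q=\Pr[B>2/3]$ and $w=7/6-f(N)$. We always have $A+B\ge f(N)$. When $B\le2/3$, we have $A+B>7/6$, and hence $B>w$. Therefore

$$1\ge\tfrac76-qw,\qquad\tfrac12>\tfrac23q+w(1-q).$$

These inequalities give $qw\ge1/6$ and $(1-q)(2/3-w)>1/6$. Their product exceeds $1/36$, although $q(1-q)\le1/4$ and $w(2/3-w)\le1/9$. It thus suffices to try the at most $n+1$ threshold sets. ∎

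## 5 Valid Inequalities

The strengthened relaxation can be far better than the original one. In particular, it is exact on the instances of ET's Proposition 12, which are the case $C=n$ below.

**Proposition 7.** *Let $r_i=i-1$ and $f(S)=\max_{i\in S}\tau_i$, where $\tau_1=C\ge n$ and $\tau_i=n+1-i$ for $i\ge2$. Then $z^+=z^*=C+n-1$, and some mixture $x$ has $Z(x)=C+n(n-1)/(2C)$. As $n\to\infty$ with $n/C\to\sqrt3-1$, the ratio $z^+/Z(x)$ tends to $(1+\sqrt3)/2$.*

*Proof.* At $t=r_n$, the coefficient of $x_S$ in (2) is

$$\max S-\min S+1+(C-n)\mathbf 1[1\in S]\ \ge\ |S|+(C-n)\mathbf 1[1\in S].$$

Summing over any fractional partition gives $z^+\ge n-1+C$. A single batch attains this makespan.

For each $k<n$, choose the partition $\{[1,k],[k+1,n]\}$ with probability $1/C$, and otherwise choose the single batch. The expected total dispatch time is $C+n(n-1)/(2C)$. Batches released before $r_i$ contribute exactly $i-1=r_i$ to this total, so every term in (1) equals the total. The limit follows by substitution. ∎

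This improvement cannot be computed efficiently in general.

**Theorem 8.** *Fix $1\le\alpha<(1+\sqrt3)/2$. Any algorithm that, on every instance, returns a value in $[z^+/\alpha,z^+]$ with probability at least $2/3$ needs $e^{\Omega(n)}$ queries for infinitely many $n$.*

*Proof.* Choose $I$ and $x$ from Proposition 7, and $\varepsilon>0$ with $(z^+(I)-\varepsilon)/\alpha>Z(x)+\varepsilon$. Apply Proposition 2. On $I_0$, the output exceeds $Z(x)+\varepsilon$ with probability at least $2/3$. On each $I_\chi$, it does so with probability at most $1/3$, because $z^+(I_\chi)\le z^*(I_\chi)$. By (c), this is impossible with $e^{cL/2}$ queries when $L$ is large. ∎

We next show that even the exact value of $z^+$ gives no better worst-case gap. The extra terms in (2) arise only from batches long enough to extend past a later release time. We transform an instance so that the relaxation can replace every batch by very short ones at almost no cost, while integral solutions gain almost nothing.

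**Theorem 9.** *For every instance $I$ and $\varepsilon\in(0,1)$, there is an instance $I'$ such that*

$$z^+(I')\le(1+\varepsilon)\big(z^{LP}(I)+\varepsilon\big),\qquad z_d(I')\ge(1-\varepsilon)z_d(I)\quad\text{for all }d\ge1.$$

*If $I$ has a weighted coverage function, so does $I'$. Consequently,*

$$\sup_I\frac{z^*(I)}{z^+(I)}=\sup_I\frac{z^*(I)}{z^{LP}(I)},$$

*both over all instances and over weighted coverage instances.*

The proof is in Appendix B. The functions in Proposition 7 are weighted coverage functions, so both suprema are at least $(1+\sqrt3)/2>4/3$ in either class. Applying the theorem to Proposition 3 also shows that no two-dispatch rounding, regardless of its running time, can guarantee a factor below $\rho$ relative to $z^+$.

The transformed instances are very large. They limit worst-case guarantees and are consistent with the small gaps ET observe on warehouse instances.

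## 6 Conclusions

Every SMD instance has a two-dispatch solution within $3/2$ of optimal, but finding one within any factor below $\rho$ takes exponentially many value queries. This threshold is exact on interval instances. ET's valid inequalities leave the worst-case integrality gap unchanged, and the resulting bound is hard to approximate in the oracle model.

We have not determined the best efficient two-dispatch ratio on arbitrary instances, which lies in $[\rho,5/3]$. The proof of Theorem 5 gives $z_2\le\rho Z(x)$ for every mixture $x$, so a larger gap would require a fractional partition that is not a mixture. The common value of the two suprema in Theorem 9 also remains undetermined.

## A Proof of Proposition 2

Let $x$ mix partitions $P_1,\dots,P_m$ with probabilities $w_1,\dots,w_m$. We may assume $U:=r_n+f(N)>0$. Set

$$\Lambda=\max\{U,U^2/\varepsilon\},\qquad\eta=\varepsilon/(mn).$$

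The coloring $\chi$ gives each element of $N\times[L]$ color $k$ with probability $w_k$, independently. For a set $S$ of copies, let $s_i$ count its copies of order $i$, and let $s_{ik}$ count those of color $k$. Define

$$f_0(S)=\min_{X\subseteq N}\Big\{f(X)+\frac\Lambda L\sum_{i\notin X}s_i\Big\},\tag{5}$$

$$f_\chi(S)=\min_{X_1,\dots,X_m\subseteq N}\Big\{\sum_kw_kf(X_k)+\eta\Big|\bigcup_kX_k\setminus\bigcap_kX_k\Big|+\frac\Lambda L\sum_k\sum_{i\notin X_k}s_{ik}\Big\}.\tag{6}$$

The objective in (6) is jointly submodular in $(S,X_1,\dots,X_m)$: its second term is a hypergraph cut function and its third is a directed cut function. Partial minimization preserves submodularity, so $f_\chi$ is submodular. It is also monotone and vanishes on the empty set. The same holds for $f_0$, which is the case $m=1$.

*Proof of (a).* Taking all $X_k$ equal gives $f_\chi\le f_0$, and (5) gives $f_0(X\times[L])\le f(X)$.

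For each $k$ and $B\in P_k$, batch the copies of color $k$ of the orders in $B$, discarding empty batches. This partitions $N\times[L]$. Such a batch is released by $r(B)$. Choosing $X_k=B$ and all other sets empty bounds its dispatch time by $w_kf(B)+\eta|B|$. By (1), the makespan is at most $Z(x)+\eta mn=Z(x)+\varepsilon$.

*Proof of (b).* For each $S$, choose a minimizer $X(S)$ in (5) containing only orders with a copy in $S$. Monotonicity permits this choice. Then $f(X(S))\le f_0(S)$, and $X(S)$ is released no later than $S$.

Consider a solution of $I_0$ with at most two batches. If some order belongs to none of the corresponding sets $X(S)$, its copies contribute $\Lambda\ge U\ge z_2(I)$ to the total dispatch time. Otherwise these sets cover $N$, and trimming gives a solution of $I$ with no larger makespan. Hence $z_2(I_0)\ge z_2(I)$.

Now let $y$ attain $z^+(I_0)$. The single-batch solution and the term $t=0$ in (2) give $\sum_Sy_Sf_0(S)\le z^+(I_0)\le U$. Thus, for every $i$,

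$$\sum_Sy_S\frac{s_i}L=1,\qquad\sum_{S:\,i\notin X(S)}y_S\frac{s_i}L\le\frac U\Lambda.$$

Since $s_i\le L$, the sets $X(S)$ with weights $y_S$ cover each order to extent at least $1-U/\Lambda$. Add the batch $N$ with weight $U/\Lambda$ and trim. This gives $z^+(I)\le z^+(I_0)+U^2/\Lambda\le z^+(I_0)+\varepsilon$.

*Proof of (c).* Fix $S$. By Hoeffding's inequality, except with probability at most $2mn\exp(-2\eta^2L/(m\Lambda)^2)$,

$$|s_{ik}-w_ks_i|\le\frac{\eta L}{m\Lambda}\qquad\text{for all }i,k.$$

On this event, replace each $s_{ik}$ by $w_ks_i$ in the third term of (6). An order that belongs to all or none of the $X_k$ contributes the same amount as before. The contribution of any other order changes by at most $\eta$, which is what it contributes to the second term. The original objective is therefore at least

$$\sum_kw_k\Big(f(X_k)+\frac\Lambda L\sum_{i\notin X_k}s_i\Big)\ge f_0(S).$$

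Together with $f_\chi\le f_0$, this proves (c). ∎

## B Proof of Theorem 9

Give $\Omega=[q]^\ell$ the uniform distribution. An *$s$-subcube* is obtained by fixing $\ell-s$ coordinates and leaving the others free.

**Lemma 10.** *Let $0<\eta<1$ and $k\sqrt{\ell/\eta}\le s\le\ell$. If the $s$-subcubes are colored with at most $k$ colors, then the subcubes of some color cover at least a $1-\eta$ fraction of $\Omega$.*

*Proof.* Suppose otherwise. For each color $j$, let $V_j$ be the set of points it does not cover, so $\Pr[V_j]>\eta$. Let $d_j(\omega)$ be the Hamming distance from $\omega$ to $V_j$.

By the Efron–Stein inequality (Steele, 1986), a function of $\ell$ independent coordinates that changes by at most one when any coordinate changes has variance at most $\ell$. Since $d_j$ vanishes on $V_j$,

$$\eta(\mathbb Ed_j)^2\le\operatorname{Var}(d_j)\le\ell.$$

Hence some $\omega$ has $\sum_jd_j(\omega)\le k\sqrt{\ell/\eta}\le s$. Choose a point nearest to $\omega$ in each $V_j$. Together, these points differ from $\omega$ in at most $s$ coordinates, so one $s$-subcube contains them all. That subcube meets every $V_j$, including the one for its own color, a contradiction. ∎

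*Construction.* Let $x$ attain $z^{LP}(I)$, and note that $\sum_Sx_S\le n$. Choose $\gamma>0$ smaller than every positive difference of release times. Then choose an integer $q\ge2$, a number $\sigma>0$, and a positive integer $k$, in this order, so that

$$\frac{f(N)}q+\sigma\le\gamma,\qquad nq\sigma\le\varepsilon,\qquad k\sigma\ge r_n+f(N).$$

Put $\eta=\varepsilon/n$. Take $\ell$ large enough that $s=\lceil k\sqrt{\ell/\eta}\rceil$ satisfies $s<\ell$ and $\ell/(\ell-s)\le1+\varepsilon$.

The instance $I'$ has an order $(i,A)$, released at $r_i$, for each $i\in N$ and each $s$-subcube $A$. For a set $B$ of these orders and $\omega\in\Omega$, define

$$B_\omega=\{i:(i,A)\in B\text{ for some }A\ni\omega\},\qquad f'(B)=\sigma\mathbf 1[B\ne\emptyset]+\mathbb E_\omega f(B_\omega).$$

We have $(B\cup B')_\omega=B_\omega\cup B'_\omega$ and $(B\cap B')_\omega\subseteq B_\omega\cap B'_\omega$. Hence $f'$ is monotone and submodular. If $f$ is a weighted coverage function, so is $f'$: use one copy of each covered element for each $\omega$, and one common element of weight $\sigma$.

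*The relaxation.* For each batch $S$ in the support of $x$, each $j\in[\ell]$, and each $a\in[q]$, give weight $x_S/(\ell-s)$ to the batch

$$\{(i,A):i\in S,\ A\text{ fixes coordinate }j\text{ to }a\}.$$

Each subcube fixes exactly $\ell-s$ coordinates, so these weights form a fractional partition $x'$.

The displayed batch has release time $r(S)$ and dispatch time $\sigma+f(S)/q\le\gamma$. Its coefficient in (2) is therefore zero at every later release time, and $Z^+(x')=Z(x')$. The $\ell q$ batches derived from $S$ have total weighted dispatch time

$$\frac\ell{\ell-s}\,x_S\big(f(S)+q\sigma\big).$$

By (1), $z^+(I')\le Z(x')\le(1+\varepsilon)(z^{LP}(I)+\varepsilon)$.

*Integral solutions.* Consider a solution of $I'$ with at most $d$ batches. If it has more than $k$ batches, its makespan exceeds $k\sigma\ge z_d(I)$.

Otherwise, for each $i$, color a subcube $A$ by the batch containing $(i,A)$. Lemma 10 gives a batch $B(i)$ with $\Pr[i\in B(i)_\omega]\ge1-\eta$. The non-empty sets $X_B=\{i:B(i)=B\}$ partition $N$ into at most $d$ batches, and $r(X_B)\le r(B)$.

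By a union bound, $X_B\subseteq B_\omega$ with probability at least $1-\varepsilon$. Therefore $f'(B)\ge(1-\varepsilon)f(X_B)$, and (1) shows that the solution's makespan is at least $(1-\varepsilon)z_d(I)$.

*The gaps.* Taking $d$ large and letting $\varepsilon\to0$ gives $\sup z^*/z^+\ge\sup z^*/z^{LP}$ in either class of instances. The reverse inequality follows from $z^+\ge z^{LP}$. ∎
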